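# Limits of Look-ahead in Bayesian Optimization: The Dimension-Free Canonical Rate Ends at Five Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many scenarios sample average approximation needs for multi-step look-ahead expected improvement when the guarantee may not depend on the dimension. For $k+1$ steps and accuracy $\varepsilon$, the answer is $\Theta_k(\varepsilon^{-k/2})$. The lower bound allows any base samples and any rule for combining scenario trees, so it covers multilevel, multi-index, randomized and quasi-Monte Carlo combinations. The canonical cost $\varepsilon^{-2}$ is therefore attainable independently of dimension for at most five steps. The hard Gaussian processes have dimension only $O_k(\varepsilon^{-1/2})$. A second example, with the linear kernel in dimension $k+1$, requires exponentially many scenarios even for a fixed relative error.

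## 1 Introduction

Look-ahead Bayesian optimization (BO) scores a design by the expected improvement (EI) accumulated over several optimally chosen evaluations of a Gaussian process (GP). This acquisition function is usually computed by sample average approximation (SAA): one fixes a tree of base samples and optimizes all decisions on the tree [2, 5]. The tree grows exponentially with the horizon, which has motivated variance reduction [7].

Yang et al. [16] brought multilevel Monte Carlo (MLMC) [3] to this problem. For two and three steps, their Theorem 1 gives uniform root-mean-square error $\varepsilon$ at cost $O(\varepsilon^{-2}|\log\varepsilon|^3)$, and they stress that the rate is independent of dimension. For longer horizons they propose multi-index Monte Carlo (MIMC) [4], under mixed regularity assumptions, along with randomized and quasi-Monte Carlo variants.

**We find the best dimension-free guarantee that any such method can have, at every horizon.**

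The closest lower bound we know is due to Reaiche [11], who showed that the exponential sample sizes of Shapiro [13] are needed by plain SAA on certain multistage stochastic programs. This leaves room for multilevel methods. Indeed, recursive MLMC gives nearly canonical rates for nested expectations of fixed depth and dimension [12, 15]. The bound also leaves room for the structure of BO, where the noise law is known, quadrature nodes can be chosen freely, and every design is available at every step.

Our exponent is that of deterministic quadrature for convex functions of $k$ variables, due to Katscher, Novak and Petras [6]. Like theirs, our lower bound perturbs a convex function away from the nodes. Two further steps are needed here. The perturbation must be produced by the EI of an actual GP, and it must evade any $n$ scenarios using designs of dimension about $n^{1/k}$.

The findings are these:

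1. With $k+1$ steps, $\Theta_k(\varepsilon^{-k/2})$ scenarios are necessary and sufficient.
2. A cost bound $C_kd^a\varepsilon^{-p}$ in dimension $d$ requires $a+2p\ge k$. At the canonical rate this means $a\ge k-4$.
3. A small fixed relative error requires $2^{\Omega(k)}$ scenarios, already for the linear kernel.

Section 2 gives the intuition and the setting. Section 3 defines scenario trees and gives the upper bound. Section 4 states the lower bounds. All proofs are in the appendices.

## 2 Bayesian Optimization

### 2.1 Brief overview of intuition and result

A policy optimized on a small tree can predict its own simulated observations. Suppose it bets at each node on the $s$ children with the most leaves below them. Each lost bet divides the number of remaining leaves by at least $s+1$. If the tree has depth $k$ and fewer than $(s+1)^k$ leaves, the policy wins a bet on every path.

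We build a GP in which choosing a design places such a bet, and one winning bet makes the ideal final design available. On a small tree this requirement costs exactly nothing. Under the true Gaussian law it costs order $s^{-2}$. Since all small trees overlook the loss, taking differences between them cannot reveal it.

### 2.2 Detailed construction

A *model* is a design set $\mathcal X$ and a GP $f$ on it, regarded as the current posterior. We assume that the mean is bounded above, that the variance is at most 1, and that the best value observed so far is 0. Observations are noiseless.

Given further data $\mathcal D$, write $\mu(x)$ and $\sigma(x)\ge0$ for the posterior mean and standard deviation, and $f^*(\mathcal D)\ge 0$ for the best value. With $\xi\sim N(0,1)$ and $y=\mu(x)+\sigma(x)\xi$, the $(k+1)$-step look-ahead EI is

$$
\alpha_k(x;\mathcal D)=\mathbb E\Big[(y-f^*(\mathcal D))_++\sup_{x'}\alpha_{k-1}\big(x';\mathcal D\cup\{(x,y)\}\big)\Big],\qquad \alpha_{-1}=0 .
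$$

Fix $k\ge1$, and put $\alpha(x)=\alpha_k(x;\emptyset)$ and $v=\sup_x\alpha(x)$. The improvements telescope. Hence $\alpha(x)$ is the supremum of the expected *total reward* $\max\{0,y_1,\dots,y_{k+1}\}$ over policies that start at $x$.

## 3 Sample Average Approximation

A *tree* $T$ is a finite rooted tree whose leaves have depth $k$. Each non-root node $\nu$ has a base sample $\xi_\nu\in\mathbb R$ and a weight $p_\nu\ge0$. Each node also has a probability measure $\rho_\nu$ with finite mean, used for the stage reward. Define

$$
\begin{aligned}
Q_\nu(x;\mathcal D)={}&\int\big(\mu(x)+\sigma(x)z-f^*(\mathcal D)\big)_+\,\rho_\nu(dz)\\
&+\sum_{\nu'\text{ child of }\nu}p_{\nu'}\sup_{x'}Q_{\nu'}\big(x';\mathcal D\cup\{(x,\mu(x)+\sigma(x)\xi_{\nu'})\}\big).
\end{aligned}\tag{1}
$$

Put $\alpha_T(x)=Q_{\rm root}(x;\emptyset)$ and $v_T=\sup_x\alpha_T(x)$. Taking $\rho_\nu=N(0,1)$ gives analytic EI, and an empirical measure gives sampled rewards.

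A *scenario* is the vector in $\mathbb R^k$ of base samples on a path from the root to a leaf. We count only distinct scenarios. Maximizations and stage rewards are free.

**Proposition 1.** *For each even $m$ there is a tree with $m^k$ scenarios such that, for every model and design,*

$$
0\le\alpha(x)-\alpha_T(x)\le\min\{6k/m^2,\ \delta_m\sqrt k\}.
$$

*Here $\delta_m$ depends only on $m$ and tends to 0 as $m\to\infty$.*

The proof, in Appendix B, uses standard quantization and coupling arguments [9, 10]. The next section shows that both bounds give the right growth in the number of scenarios.

## 4 Multilevel Monte Carlo

### 4.1 Multilevel estimators as combinations of trees

A *tree method* chooses trees $T_1,\dots,T_J$ and a function $F$, and returns

$$
\hat\alpha(x)=F\big(\alpha_{T_1}(x),\dots,\alpha_{T_J}(x)\big).
$$

These choices may be random and may depend on the model in any way. As usual in SAA, they do not depend on $x$. The cost is the expected number of distinct scenarios in all the trees together.

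The multilevel acquisition function of [16] has this form with $F$ linear, and its antithetic coarse term is an average of two trees. Mixed differences of nested SAA estimators, random levels, extrapolation and low-discrepancy samples change only $F$ and the trees.

Let $n(k,\varepsilon)$ be the infimum of the worst-case cost among tree methods that achieve

$$
\mathbb E\sup_x|\hat\alpha(x)-\alpha(x)|^2\le\varepsilon^2\tag{2}
$$

on every model. This is the error criterion of [16, Theorem 1].

### 4.2 Main result

**Theorem 1.** *Let $k,s\ge1$ be integers and let $\Delta=2^{-15}k^{-5/2}s^{-2}$. There is a model on a closed set $\mathcal X\subset\mathbb R^d$, with $d=O(ks\log(2k))$ and $\|f(x)-f(x')\|_{L^2}\le C_k\|x-x'\|$, that has the following properties.*

*(a) The value $v$ is attained, and every design that is not a maximizer has $\alpha(x)\le v-\Delta$. For each $\Xi\subset\mathbb R^k$ with $|\Xi|<(s+1)^k$, there is a non-maximizer $x_\Xi$ such that*

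$$
\alpha_T(x_\Xi)=\alpha_T(x^*)
$$

*for every maximizer $x^*$ and every tree with scenarios in $\Xi$.*

*(b) The restriction of the model to a closed subset $\mathcal X'$ has value $v'\le v-\Delta$. Yet $v'_T=v_T$ for every tree with fewer than $(s+1)^k$ scenarios.*

The proof is in Appendix C. By (a), a tree method with too few scenarios never ranks a true maximizer strictly first. By (b), the optimal values of small trees do not determine $v$, however many of them are solved.

**Corollary 1 (Optimal complexity).** *For $k\ge1$ and $0<\varepsilon\le1$,*

$$
\frac12\left(\frac{1}{314\,k^{5/4}\sqrt\varepsilon}\right)^{k}\le n(k,\varepsilon)\le\left(5\sqrt{\frac k\varepsilon}\right)^{k}.
$$

*Thus $n(k,\varepsilon)=O(\varepsilon^{-2})$ if and only if $k+1\le5$. Moreover, if a tree method achieves (2) on the models of Theorem 1 at cost $O_k(d^a\varepsilon^{-p})$, with $a\ge0$, then $a+2p\ge k$.*

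The proof is in Appendix D.

**Remark 1.** These are statements about guarantees that are uniform over models. They do not exclude a canonical asymptotic rate for one fixed GP. They show how the constant in such a rate can be forced to grow with the dimension.

### 4.3 An example with the linear kernel

Exponential growth in the horizon needs neither high accuracy nor a specially built kernel.

**Theorem 2.** *Fix $0<\gamma<1/2$. Let $f(x)=\langle x,Z\rangle$ on the unit ball $\mathcal X$ of $\mathbb R^{k+1}$, with $Z$ standard Gaussian. Let $\mathcal X'$ consist of the points of the ball that have at most $\lceil\gamma k\rceil$ negative coordinates or at most $\lceil\gamma k\rceil$ positive coordinates.*

*Then $v'_T=v_T$ for every tree with fewer than $2^{\gamma k}$ scenarios. However, for some $c_\gamma>0$ and all large $k$,*

$$
v\ge\sqrt{k-1}\qquad\text{and}\qquad v'\le(1-c_\gamma)v .
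$$

The proof is in Appendix E. Conversely, Proposition 1 attains error $c\sqrt k$ with $2^{O_c(k)}$ scenarios for every $c>0$.

### 4.4 Recursive multilevel estimators

The estimators of [12, 15] take differences inside the nested operations. When applied to look-ahead with base samples shared across designs, they put negative weights inside a maximization, so they are not tree methods in the above sense.

They are instances of (1) for a *signed tree*, in which the $p_\nu$ are arbitrary reals and $\rho_\nu$ may be a signed measure at non-leaf nodes. We obtain the same exponent for these estimators in a wider class of problems.

**Theorem 3.** *Allow the design set to depend on the step. For all $k,s\ge1$ there is a model, with compact design sets of dimension $O(k^{5/2}s)$, for which Theorem 1(a) holds for all signed trees, with $\Delta/(256k^2)$ in place of $\Delta$.*

The proof is in Appendix F.

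## 5 Future Directions

We have not proved Theorem 3 for a design set that is the same at every step. The kernel in Theorem 1 is built for the purpose, and the dimension-free exponent for a Matérn kernel on a box remains open. Finally, our bounds concern base samples that are fixed before the designs are optimized. Methods that place their quadrature nodes separately for each candidate decision, or that evaluate a fitted policy on fresh samples, are natural candidates for avoiding them.

## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

## A Acquisition Functions and Base Samples

Since the weights are nonnegative, (1) is a supremum over *policies*, which assign a design to each node. The value of a policy depends only on the pairs $(\mu_t,\sigma_t)$ of the designs it selects. The same is true in the exact problem. There, by the Lipschitz property shown in Appendix B, it suffices to consider measurable policies with countably many values.

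Our examples have the form $f(x)=c(x)+\langle a(x),\theta\rangle$, where $\theta$ is a standard Gaussian vector. We call $a(x)$ the *feature* of $x$. Let $L_t$ be the span of $a(x_1),\dots,a(x_t)$. The component of $a(x_t)$ orthogonal to $L_{t-1}$ is $\sigma_tg_t$, where $g_t$ is a unit vector, or $g_t=0$ if $\sigma_t=0$. Gaussian conditioning gives the posterior mean of $\theta$ and of the next observation:

$$
\hat\theta_t=\sum_{i\le t}\xi_ig_i,\qquad \mu_t=c(x_t)+\langle a(x_t),\hat\theta_{t-1}\rangle .\tag{3}
$$

The $g_t$ are orthogonal, and $g_t$ is determined before $\xi_t$ is drawn.

For finite $\Xi\subset\mathbb R^k$, let $n(z)$ count its elements that begin with the prefix $z$. Let $\Gamma(z)$ be a set of $s$ reals $a$ with the largest counts $n(z,a)$. The next lemma is the familiar heavy-path or halving argument [8, 14]. A related count is used for trees of transcripts in cryptography [1].

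**Lemma 1.** *Each $\xi\in\Xi$ satisfies $\xi_t\notin\Gamma(\xi_{<t})$ for at most $\log_{s+1}|\Xi|$ indices $t$.*

*Proof.* At each such index, $n(\xi_{\le t})\le n(\xi_{<t})/(s+1)$. The count never increases, starts at $|\Xi|$ and ends at 1. ∎

We repeatedly use that the standard normal density $\varphi$ is at most $0.4$.

## B Proof of Proposition 1

**One step.** Split $\mathbb R$ into $m$ intervals on which $\int\sqrt\varphi$ takes the same value, namely $(8\pi)^{1/4}/m$. Since $m$ is even, 0 is an endpoint. Let $\hat\xi$ be the conditional mean of $\xi$ given its interval, and let $\delta_m^2=\mathbb E(\xi-\hat\xi)^2$. The intervals shrink on compact sets, so $\delta_m\to0$.

Let $C$ be one of the intervals and let $l$ be its endpoint nearest 0. By symmetry, suppose $C\subset[0,\infty)$. For $l\le y\le z$ we have $\varphi(z)\le\sqrt{\varphi(y)\varphi(z)}$, so

$$
\mathbb E[|\xi-l|;\xi\in C]=\iint_{y<z,\ y,z\in C}\varphi(z)\,dy\,dz\le\frac12\Big(\int_C\sqrt\varphi\Big)^2=\frac{\sqrt{2\pi}}{m^2}.
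$$

Let $\psi$ be convex and 1-Lipschitz. On $C$ it exceeds its one-sided tangent at $l$ by an amount between 0 and $\lambda_C|z-l|$, where $\lambda_C$ is the variation of its slope inside $C$. We have $\sum_C\lambda_C\le2$, and conditional means integrate the tangents exactly. With Jensen's inequality, this gives

$$
0\le\mathbb E\psi(\xi)-\mathbb E\psi(\hat\xi)\le 2\sqrt{2\pi}/m^2\le6/m^2.\tag{4}
$$

**The tree.** At each non-leaf node, use the law of $\hat\xi$ both for the children and for $\rho_\nu$. At the leaves use $\rho_\nu=N(0,1)$. The improvements then telescope on the tree as well.

For fixed designs, each $y_j$ is affine in the base samples. Its coefficient vector is a row of a Cholesky factor, so it has norm at most 1. Put

$$
V_{k+1}=\max\{0,y_1,\dots,y_{k+1}\},\qquad V_{t-1}=\sup_{x_t}\mathbb E_{\xi_t}V_t .
$$

Suprema and expectations preserve convexity and Lipschitz bounds. Hence each $V_t$ is convex and 1-Lipschitz in $\xi_{\le t}$.

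Let $\hat V_t$ be the tree version, so that $\hat V_k=V_k$. Backward induction with (4) gives $0\le V_t-\hat V_t\le6(k-t)/m^2$. Coupling each $\xi_t$ with $\hat\xi_t$ and using concavity of the square root gives, again by induction,

$$
V_t(x_{\le t};z)-\hat V_t(x_{\le t};z')\le\big(\|z-z'\|^2+(k-t)\delta_m^2\big)^{1/2}.
$$

One more step of each induction, with $x_1=x$ fixed, proves the proposition. ∎

## C Proof of Theorem 1

### C.1 The model

We work with a GP whose standard deviation is at most $\kappa$, and divide by $\kappa$ at the end. Set

$$
R_0=2\sqrt k,\quad R=3\sqrt k+3,\quad w=8(R+1),\quad \kappa=9(R+1)\le63\sqrt k,\quad h=\frac1{8ks}.
$$

Choose $B\ge R$, depending only on $k$, such that

$$
\mathbb E\big(2\kappa(R_0+\|\zeta\|)+R^2/2-B\big)_+\le\tfrac1{128},\qquad \zeta\sim N(0,I_{k+1}).\tag{5}
$$

A *cell* is an interval $[jh,(j+1)h)$, $j\in\mathbb Z$, that meets $[-R,R]$. The index set $I$ has two kinds of elements:

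- For each set of $s$ cells there are $k+1$ *ordinary* indices $i$. For these, $A_i$ is the closure of the union of the cells, together with 0.
- There is a set $I_\star$ of $k$ *special* indices. For these, $A_i=\{0\}$.

Let $H=\mathbb R^I\oplus H'$ with $H'=\mathbb R^{k+1}$, and let $\theta=(W,Z)$ be standard Gaussian in $\mathbb R\oplus H$. There are three types of design.

| Type | Parameters | Value of $f$ |
|---|---|---|
| probe | $i\in I$ | $-B+Z_i$ |
| prize | admissible $u\in H$, $\lVert u\rVert\le R$ | $B+wW+\langle u,Z\rangle-\lVert u\rVert^2/2$ |
| relay | a sign; $r\in H'$, $\lVert r\rVert\le R+1$; $c\ge0$ | $-B-c\pm wW+\langle r,Z\rangle$ |

A vector $u$ is *admissible* if its $\mathbb R^I$ component is supported on some $K\subset I$ with $|K|=k$ for which at least one of the following holds:

- **(i)** $u_i\in A_i$ for some $i\in K$;
- **(ii)** $\|u\|=R$;
- **(iii)** $K=I_\star$.

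This defines $\mathcal X$. The subset $\mathcal X'$ omits option (iii). The *ideal model* allows every $u\in H$ with $\|u\|\le R$, and we mark its values with a bar. By symmetry, all probes have the same $\bar\alpha$ and the same $\bar\alpha_T$.

The intended policy evaluates $k$ probes and then a prize. The common term $wW$ makes an earlier prize wasteful. The relays let us reproduce policies that take an early prize anyway.

There are $O(k^{3/2}s)$ cells, so $\log|I|=O(s\log(2k))$. Encode the type, the sign and the at most $k$ indices of a design in binary, and append its $O(k)$ real parameters. This gives a closed set of the stated dimension. Designs with different discrete parts are at distance at least 1, so the Lipschitz bound follows from the table.

### C.2 Small trees do not see the constraint

**Lemma 2.**

*(a) Every special probe $x$ satisfies $\alpha(x)=\bar\alpha(x)$, and $\alpha_T(x)=\bar\alpha_T(x)$ for all $T$.*

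*(b) If $|\Xi|<(s+1)^k$, there is an ordinary probe $x_\Xi$ such that $\alpha_T(x_\Xi)=\bar\alpha_T(x_\Xi)$ and $v'_T=v_T=\bar v_T$ for all trees with scenarios in $\Xi$.*

*Proof.* The ideal model contains the others, so its values are upper bounds. For the converse, we imitate an arbitrary ideal policy step by step.

Along a path, let $\tau$ be the step of the first prize, with $\tau=\infty$ if there is none. Let $P$ be the set of indices probed before $\tau$. Write $u^\perp$ for $u$ with its $P$ coordinates set to zero.

*An isometry.* As the path unfolds, we build a linear isometry $U$ that fixes the $W$ axis. When an index $i$ enters $P$, put $Ue_i=e_{\iota(i)}$ for an unused index $\iota(i)$, chosen below.

Any other step introduces at most one vector of $H$ orthogonal to all $e_i$, $i\in P$. This is $r$ for a relay, $u^\perp$ for a prize, or $e_i$ for a probe $i\notin P$. Extend $U$ to that vector by Gram–Schmidt, with image in $H'$. There is room because $\dim H'=k+1$. Before $\tau$ these vectors come only from relays, so the construction does not need to know $P$ in advance.

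*The imitation.* Replace a probe $i\in P$ by $\iota(i)$, a prize $u$ by $Uu$, and the vector $r$ of a relay by $Ur$.

A probe $i\notin P$ occurs only at a step $t>\tau$. Let $u_\tau$ be the first prize, and put $b=\pm(w,Uu_\tau^\perp)$, which lies in $UL_{t-1}$. Choose the sign so that $c=\langle b,U\hat\theta_{t-1}\rangle\ge0$. Replace the probe by the relay with feature $b+(0,Ue_i)$ and offset $c$. Its $H'$ component has norm at most $R+1$.

By induction and (3), the imitation has spans $UL_t$, directions $Ug_t$ and posterior means $U\hat\theta_t$. Indeed, the extra vector $b$ lies in the known span, and the offset cancels its contribution to the mean. All pairs $(\mu_t,\sigma_t)$ are therefore unchanged.

*Admissibility.* If $|P|<k$, each prize $Uu$ satisfies (i): enlarge $\iota(P)$ to size $k$ and use $0\in A_i$. The only remaining case is a path with $k$ distinct probes followed by one prize.

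For (a), let $\iota$ use the special indices first, starting with $x$. The final prize then satisfies (iii).

For (b), at step $t\le k$ choose an unused ordinary index whose set $A_i$ contains $\Gamma(\xi_{<t})\cap[-R,R]$. The choice at $t=1$ depends only on $\Xi$ and defines $x_\Xi$. List the coordinates $u_P$ in the order probed, and write $\xi=\xi_{\le k}$. The final ideal prize has

$$
\mu=B+\tfrac12\big(\|\xi\|^2-\|u_P-\xi\|^2-\|u^\perp\|^2\big),\qquad\sigma^2=w^2+\|u^\perp\|^2 .\tag{6}
$$

Before applying $U$, replace $u_P$ by the projection of $\xi$ onto the ball of radius $(R^2-\|u^\perp\|^2)^{1/2}$. This preserves $\sigma$ and does not decrease $\mu$, so the last reward does not decrease.

Now either (ii) holds or $u_P=\xi$. In the second case every $|\xi_t|\le R$, and Lemma 1 gives a step with $\xi_t\in\Gamma(\xi_{<t})$. So (i) holds. This imitation never uses (iii), which also proves $v'_T=\bar v_T$. ∎

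### C.3 The exact problem does see the constraint

In the ideal model, define the *regret* of a design after a history as the decrease in optimal expected total reward caused by using that design next. Regrets are nonnegative. By telescoping, their expected sum along a policy is $\bar v$ minus the expected total reward of the policy.

Call a history *regular* if it consists of distinct probes and its vector of base samples has norm at most $R_0$. The empty history is regular.

Write $\hat\theta_t=(\hat W_t,\hat Z_t)$ and

$$
M=B+w\hat W_k+\tfrac12\|\hat Z_k\|^2 .
$$

After $k$ steps, a prize $u$ has posterior mean $M-\|u-\hat Z_k\|^2/2$. Let $Y$ be the largest prize value observed in the $k+1$ steps, with $Y=M$ if there is none.

All features have norm at most $\kappa$. By (3), $Y\ge B-R^2/2-\kappa\|\xi_{\le k+1}\|$, and every non-prize value is at most $\kappa\|\xi_{\le k+1}\|-B$. So the total reward is at most $Y+(2\kappa\|\xi_{\le k+1}\|+R^2/2-B)_+$. Conditionally on any regular history, (5) then gives

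$$
\mathbb E[\text{total reward}]\le\mathbb EY+\tfrac1{128}.\tag{7}
$$

**Lemma 3.** *After a regular history of length $j<k$, every design other than a new probe has regret at least $1/32$.*

*Proof.* Condition on the history, and put $N=B+(\|\xi_{\le j}\|^2+k-j)/2$.

*Continuing to probe.* Use new probes through step $k$, and then the prize nearest $\hat Z_k$. This earns at least $N-\frac12\mathbb E(\|\xi_{\le k}\|-R)_+^2$. Since $R=R_0+\sqrt k+3$, Gaussian concentration of the norm bounds the subtracted term by

$$
\int_0^\infty te^{-(t+3)^2/2}\,dt\le e^{-9/2}<\tfrac2{128}.
$$

*Information lost by deviating.* Now take any other design, followed by any policy. A repeated probe has $g_{j+1}=0$. For a prize or a relay, the squared $W$ coordinate of $g_{j+1}$ is at least $w^2/(w^2+(R+1)^2)\ge63/64$. The process $\hat W_t$ is a martingale with $\hat W_j=0$, so in that case $\mathbb E\hat W_k^2\ge63/64$. In both cases (3) yields

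$$
\mathbb E\|\hat Z_k\|^2\le\|\xi_{\le j}\|^2+k-j-\tfrac{63}{64},\qquad\text{and so}\qquad\mathbb EM\le N-\tfrac{63}{128}.
$$

*Gain from several prizes.* We claim that, given the first $k$ steps, $\mathbb EY\le M+7/16$. This is immediate unless both the last design $u$ and some earlier design are prizes.

Let $u'$ be the best earlier prize, and put $a=\|u'-\hat Z_k\|$ and $b=\|u-\hat Z_k\|$. The observed value of $u'$ equals its posterior mean $M-a^2/2$. Because $f(u')$ is known, the last standard deviation is at most $\|u-u'\|\le a+b$. The expected maximum increases with that standard deviation. With $\eta\sim N(0,1)$, we obtain

$$
\begin{aligned}
\mathbb EY-M&\le\mathbb E\max\{-a^2/2,\ (a+b)\eta-b^2/2\}\\
&=\mathbb E\max\{-a\eta-a^2/2,\ b\eta-b^2/2\}\\
&=\tfrac12-\tfrac12\,\mathbb E\operatorname{dist}(\eta,\{-a,b\})^2 .
\end{aligned}
$$

The distance is at most $t$ with probability at most $1.6t$. Its second moment is therefore at least $\int_0^{5/8}2t(1-1.6t)\,dt=25/192>1/8$, which proves the claim.

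By (7), deviating earns at most $N-\frac{63}{128}+\frac{56}{128}+\frac1{128}=N-\frac6{128}$. The regret is at least $4/128$. ∎

**Lemma 4.** *Consider a regular history of length $k$ with probed set $P$ and base samples $\xi$, and let $0<\delta\le1/8$. The last design has regret at least $\delta^2/4$, unless it is a prize with $\|u\|<R$ and $\|u_P-\xi\|\le\delta$.*

*Proof.* The best value so far is 0, since $B\ge R_0$. The prize $\hat Z_k$ earns at least $M\ge B$. A probe or relay earns at most $1/128$, by (5). A prize with $\|u-\hat Z_k\|\ge1$ earns at most $M-1/2+1/128$, by (7).

Any remaining prize has $\|u\|<R_0+1\le R$, so suppose $\|u_P-\xi\|>\delta$. Replacing $u_P$ by $\xi$ keeps the norm below $R$. By (6), it preserves $\sigma$ and raises $\mu\ge B-1/2\geq 0$ by at least $\delta^2/2$. For $\mu\ge0$, the slope of $\mu\mapsto\mathbb E(\mu+\sigma\eta)_+$ is at least $1/2$. ∎

### C.4 Conclusion

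Lemma 3 with $j=0$ shows that $\bar v$ is attained at the probes. By Lemma 2(a), $v=\bar v$, and the special probes attain it.

Consider a policy in $\mathcal X$ that does not start at a special probe, or any policy in $\mathcal X'$. Let $E$ be the event that $\|\xi_{\le k}\|\le R_0$ and that $\operatorname{dist}(\xi_t,A_{i_t})>h$ whenever step $t\le k$ uses a probe $i_t$.

Each $i_t$ is chosen before $\xi_t$ is drawn, and the $h$-neighbourhood of $A_{i_t}$ has length at most $(3s+2)h$. Markov's inequality and a union bound give

$$
\mathbb P(E)\ge1-\tfrac14-0.4k(3s+2)h\ge\tfrac12 .
$$

On $E$, suppose first that some step $t\le k$ is not a new probe. The first such step has regret at least $1/32\ge h^2/4$, by Lemma 3.

Otherwise the history of length $k$ is regular. Every available prize with $\|u\|<R$ then has $u_i\in A_i$ for some $i\in P$. If $K\ne P$, take $i\in P\setminus K$, where $u_i=0$. If $K=P$, option (iii) is excluded, so (i) holds. Thus $\|u_P-\xi_{\le k}\|>h$, and Lemma 4 gives regret at least $h^2/4$.

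The policy therefore earns at most $v-h^2/8$. After division by $\kappa$, the gap is at least $h^2/(504\sqrt k)>\Delta$. Lemma 2 supplies the equalities in both parts of the theorem. ∎

**Remark 2.** Only the relay offset is unbounded. If base samples are confined to $[-\Lambda,\Lambda]$, the tree imitation uses offsets at most $\kappa\Lambda\sqrt k$. Truncating at a larger value $c_{\max}$ affects the exact imitation only on $\{\kappa\|\xi_{\le k}\|>c_{\max}\}$, at a cost that tends to 0 as $c_{\max}\to\infty$. For such trees the theorem thus holds with $\mathcal X$ compact.

## D Proof of Corollary 1

For the upper bound, take $m=2\lceil\sqrt{1.5k/\varepsilon}\rceil\le5\sqrt{k/\varepsilon}$ in Proposition 1.

Suppose a method costs less than $(s+1)^k/2$ on the model of Theorem 1. With probability at least $1/2$, its scenario set $\Xi$ has fewer than $(s+1)^k$ elements. Then $\hat\alpha(x_\Xi)=\hat\alpha(x^*)$, so its uniform error is at least $\Delta/2$. Its mean squared uniform error is at least $\Delta^2/8$, which violates (2) when $\Delta\ge3\varepsilon$.

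The largest $s$ with $\Delta\ge3\varepsilon$ satisfies $s+1>(314k^{5/4}\sqrt\varepsilon)^{-1}$. If there is no such $s\ge1$, the stated bound is below 1 and is trivial.

For the last assertion, take $\varepsilon=\Delta/3$ and let $s\to\infty$. Since $d=O_k(s)$, we get $s^k=O_k(s^{a+2p})$. ∎

## E Proof of Theorem 2

Put $j=\lceil\gamma k\rceil$ and $D=k+1$.

**Tree values.** Clearly $v'_T\le v_T$. Apply Lemma 1 with $s=1$ to the scenarios of $T$. For $t\le k$, let $\epsilon_t\in\{\pm1\}$ be the sign of the element of $\Gamma(\xi_{<t})$, taking $+1$ at zero. Put $\epsilon_{k+1}=1$. On each path, $\epsilon_t\xi_t<0$ for at most $j-1$ steps $t\le k$.

Take any policy on the ball, with pairs $(\mu_t,\sigma_t)$ and posterior means $\hat Z_t$. Define a second policy, with posterior means $\hat Z'_t$, by

$$
x'_t=\frac{\mu_t}{\|\hat Z_{t-1}\|^2}\,\hat Z'_{t-1}+\sigma_t\epsilon_te_t .
$$

The first term is read as zero if $\hat Z_{t-1}=0$, in which case $\mu_t=0$. Induction with (3) gives

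$$
\hat Z'_t=\sum_{i\le t:\ \sigma_i>0}\epsilon_i\xi_ie_i,\qquad\|\hat Z'_t\|=\|\hat Z_t\|,
$$

and shows that the new policy has the same pairs $(\mu_t,\sigma_t)$.

By Cauchy–Schwarz, the first term of $x'_t$ is no longer than the projection of $x_t$ onto $L_{t-1}$. Hence $\|x'_t\|\le\|x_t\|\le1$. Since $\hat Z'_{t-1}$ has at most $j-1$ negative coordinates, one of $\pm x'_t$ has at most $j$. So $x'_t\in\mathcal X'$, and $v'_T=v_T$.

**Exact values.** On the ball, evaluate $e_1,\dots,e_k$ and then the unit vector along the posterior mean. This gives $v\ge\mathbb E\|\xi_{\le k}\|\ge\sqrt{k-1}$, because the norm has variance at most 1 by the Gaussian Poincaré inequality.

On $\mathcal X'$ we have $v'\le\mathbb E\sup_{x\in\mathcal X'}\langle x,Z\rangle$. Choose $\lambda>0$ such that $\gamma'=\mathbb P(Z_1>\sqrt\lambda)>\gamma$, and put $N_\pm=\sum_i\min\{(\pm Z_i)_+^2,\lambda\}$. If $\|x\|\le1$ and the negative coordinates of $x$ lie in a set $K$ with $|K|\le j$, then

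$$
\langle x,Z\rangle_+^2\le\|Z\|^2-\sum_{i\notin K}(-Z_i)_+^2\le\|Z\|^2-N_-+j\lambda .
$$

The other half of $\mathcal X'$ obeys the same bound with $N_+$. Both $N_\pm$ have mean at least $\gamma'\lambda D$ and variance at most $\lambda^2D$. So $\mathbb E\min\{N_+,N_-\}\ge\lambda(\gamma'D-2\sqrt D)$, and Jensen's inequality gives

$$
(v')^2\le D-\lambda(\gamma'D-j-2\sqrt D)=\big(1-\lambda(\gamma'-\gamma)+o(1)\big)k .\qquad∎
$$

## F Proof of Theorem 3

**The model.** Keep the constants and cells of Appendix C. A *bet* $S$ is a set of cells, and a number *hits* $S$ if it lies in one of them.

At steps $2,\dots,k$ the designs are all the bets. At step 1 they are the bets with at most $s$ cells and the bet $S^\star$ consisting of all cells. Bet $S$ at step $t$ has value $Z_{t,S}-B$, where the $Z_{t,S}$ are independent standard Gaussians.

Given bets $S_1,\dots,S_k$ and $u\in\mathbb R^k$, define bits by $b_0(u)=1$ and

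$$
b_t(u)=1\iff u_t\text{ hits }S_t\ \text{ and }\ \big(b_{t-1}(u)=1\text{ or }|S_t|\le s\big).
$$

The last designs are the tuples $(S_1,\dots,S_k,u,u_0)$ with $\|u\|^2+u_0^2\le R^2$ such that $b_k(u)=1$, or $u_t\in h\mathbb Z$ for some $t\ge1$, or $\|u\|^2+u_0^2=R^2$. With a further independent standard Gaussian $Z_0$, the value is

$$
B+\sum_{t=1}^ku_tZ_{t,S_t}+u_0Z_0-\tfrac12(\|u\|^2+u_0^2).
$$

Encoding bets by indicator vectors gives compact sets of the stated dimension. For given base samples, the first $k$ observations and stage rewards do not depend on the bets.

**The last step.** Suppose the last design names some bets that were not played. Set the corresponding $u_t$ to zero, enlarge $|u_0|$ to preserve the norm, and substitute the played bets. The result is allowed and has the same $(\mu,\sigma)$. So only the played bets need be considered, and for each $u_0$ the best $u$ is the allowed point nearest $\xi=\xi_{\le k}$. There are three cases.

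- If $\|\xi\|^2+u_0^2\ge R^2$, this point is the radial projection of $\xi$.
- Otherwise, if $b_k(\xi)=1$, it is $\xi$ itself.
- Otherwise, it is a nearest point of the ball lying on its boundary or on a grid hyperplane $\{u_t\in h\mathbb Z\}$. This is because a segment from $\xi$ to any point with $b_k=1$ meets such a hyperplane.

The optimal value at a leaf thus depends on the bets only through $b_k(\xi)$. By backward induction, the optimal value at a node $\nu$ of depth $t\ge1$ depends on them only through $b_t(\xi)$. Write it as $V_\nu(0)$ or $V_\nu(1)$.

**Signed trees.** Let the scenarios lie in $\Xi$, with $|\Xi|<(s+1)^k$. Call a prefix $z$ of length $t$ *light* if $n(z)<(s+1)^{k-t}$. A light prefix has at most $s$ one-step extensions that are not light. Let $S(z)$ be the set of cells hit by their last entries, so $|S(z)|\le s$.

We claim that $V_\nu(0)=V_\nu(1)$ at every non-root node with a light prefix $z$. No leaf has a light prefix, which starts a backward induction. By the induction hypothesis, the next bit matters only at children that are not light. Therefore:

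- In state 1, a bet $S$ has the same value as $S\cap S(z)$.
- A bet with at most $s$ cells has the same value in both states.
- In state 0, a larger bet has the same value as the empty bet.

The two states offer the same set of values, so they have the same maximum. This proves the claim, whatever the signs of the weights.

The empty prefix is light. The first observation above, applied at the root, gives $\alpha_T(S^\star)=\alpha_T(S(\emptyset))$. Take $x_\Xi=S(\emptyset)$.

**Exact values.** Betting on all cells at every step attains, for every $\xi$, the last-step value of the unconstrained ball.

After any other first design, $b_k(\xi)=1$ requires hitting some bet with at most $s$ cells. This has probability at most $0.4ksh=1/20$.

Put $\delta=h/(16k)$. Since $\sum_j\varphi(y+jh)\le1/h+0.4$ for all $y$, the probability that some $\xi_t$ lies within $\delta$ of $h\mathbb Z$ is at most $2k\delta(1/h+0.4)<0.14$. Also $\mathbb P(\|\xi\|>R_0)\le1/4$.

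With probability at least $1/2$, none of these three events occurs. Every allowed last design inside the open ball then has $\|u-\xi\|>\delta$. The proof of Lemma 4 applies with $w=0$ and $u_0$ in the role of $u^\perp$, and gives a loss of at least $\delta^2/4$. After division by $\kappa$, the gap is at least $\delta^2/(8\kappa)\ge\Delta/(256k^2)$. ∎
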